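# A short proof and a correction of the convergence theorem for Tikhonov regularized exterior penalty dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staudigl and Qu proposed a forward-backward-forward flow with Tikhonov and penalty terms, and stated that its trajectories converge strongly to the least norm solution of a constrained variational inequality. As printed, that statement is false, already for an affine problem in the plane. We give a short proof of a corrected theorem. Under the original hypotheses, every trajectory follows the path of regularized solutions with error $O(1/\beta(t))$, where $\beta$ is the penalty parameter. Under the two further assumptions used in the original proof, we obtain a necessary and sufficient condition for convergence to the least norm solution, and a sufficient condition which a suitable choice of parameters always meets. Examples show that none of the added hypotheses can be omitted.

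## I. INTRODUCTION

Consider, in a real Hilbert space $\mathcal H$, the constrained variational inequality

$$0\in\Phi(x):=A(x)+D(x)+N_C(x).\tag{P}$$

Here $A$ is maximally monotone, $D$ is monotone and Lipschitz, and $C$ is the zero set of a monotone Lipschitz operator $B$. To solve (P) without projecting onto $C$, Staudigl and Qu [1] introduced the system

$$\begin{cases}p(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)V_t(x(t))\big),\\ \dot x(t)=p(t)-x(t)+\lambda(t)\big[V_t(x(t))-V_t(p(t))\big],\end{cases}\tag{1}$$

where $V_t:=D+\varepsilon(t)\,\mathrm{Id}+\beta(t)B$, with $\varepsilon(t)\to0$ and $\beta(t)\to\infty$. Their main result [1, Theorem 10] asserts that $x(t)$ converges strongly to the least norm solution $z$ of (P) when the parameters vary slowly enough. Its proof compares $x(t)$ with the *central path* $\bar x(t)$, the unique zero of $A+V_t$. This path, however, need not lead to $z$.

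**Example 1 (A bilinear saddle point problem).** For $\min_u\max_v\,(u-1)v$ subject to $v=0$, the data are

$$\mathcal H=\mathbb R^2,\qquad A=0,\qquad D(u,v)=(v,1-u),\qquad B(u,v)=(0,v).$$

Every point of $C=\mathbb R\times\{0\}$ solves (P), so $z=0$. Solving the linear system $V_t(\bar x)=0$ gives

$$\bar x=\frac{(1,-\varepsilon)}{1+\varepsilon^2+\varepsilon\beta}.\tag{2}$$

The parameters proposed in [1, Remark 1] satisfy $\varepsilon\beta\to0$, so $\bar x(t)\to(1,0)\neq z$. Section IV confirms that the trajectories of (1) have this limit too. ◇

The printed statement therefore cannot be proved. The error is in Step (i) of the proof of [1, Proposition 4], where the bound $\|\bar x\|\le\|z\|$ is obtained by dropping a normal cone term that has no sign outside $C$.

Theorem 6 below gives the corrected statement. Part (i) proves $\|x(t)-\bar x(t)\|=O(1/\beta(t))$ under the hypotheses of [1] alone. Part (ii) shows that, in the setting of the original proof, $x(t)\to z$ exactly when the faulty bound holds asymptotically. Part (iii) gives a condition on the data that ensures this.

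### A. Related Literature

System (1) is a continuous version of Tseng's method [2]. Banert and Boţ [3] studied it without regularization, and Lemma 5 is essentially their estimate for strongly monotone problems. Boţ, Grad, Meier and Staudigl [4] added the Tikhonov term. Comparison with a path of regularized solutions goes back at least to Attouch and Cominetti [5]. The idea of bounding the distance to that path by the reciprocal of a growing weight appears in Airapetyan, Ramm and Smirnova [6].

The closest work is the sequel to [1] by Peypouquet, Qu and Staudigl [7]. Their Proposition 4 restores the missing term and controls it by a Fitzpatrick gap, a device from the penalty literature [8], [9]. It also assumes that $\varepsilon\beta\to\infty$ and that $B$ is coercive, which forces $C$ to be bounded. Our condition (c) weakens their gap condition, and we need neither of these two assumptions. The weak limit argument in Proposition 3 is the standard one, also used in [1], [7]. A discrete inertial scheme is treated in [10] under an interiority assumption.

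The main simplification is in the tracking argument. The proof in [1] first needs the central path to be bounded and asymptotically feasible. It then uses partial derivatives of the solution map, a bound on $\|x-\bar x\|$ by the residual $\|x-p\|$, an integrating factor and l'Hôpital's rule. We use none of these steps. The flow contracts at a rate of order $\lambda\varepsilon$, whereas [1] works with a rate of order $(\lambda\varepsilon)^2$. With the better rate, a crude bound on the speed of the path shows that $\beta\|x-\bar x\|$ cannot increase above a fixed level. Both the rate and the speed bound come from the single inequality (4).

## II. PRELIMINARIES

### A. Notation

We write $\operatorname{gr}M$, $\operatorname{zer}M$ and $J_M=(\mathrm{Id}+M)^{-1}$ for the graph, zero set and resolvent of an operator $M$, and $\rightharpoonup$ for weak convergence. For $u\in C$, the normal cone $N_C(u)$ consists of all $\nu$ with $\langle\nu,y-u\rangle\le0$ for every $y\in C$. It is empty for $u\notin C$. We use two textbook facts [11, Chapters 20, 23 and 25].

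**Fact 1.** Let $M$ be maximally monotone. For $\lambda>0$, the resolvent $J_{\lambda M}$ is a nonexpansive map on all of $\mathcal H$, pointwise continuous in $\lambda$. The set $\operatorname{zer}M$ is closed and convex, and it contains $y$ if and only if $\langle w,u-y\rangle\ge0$ for all $(u,w)\in\operatorname{gr}M$.

**Fact 2.** A continuous monotone map $\mathcal H\to\mathcal H$ is maximally monotone, and so is its sum with any maximally monotone operator.

### B. Properties of the regularized solutions

**Assumption 1.** $A$ is maximally monotone. The maps $D,B:\mathcal H\to\mathcal H$ are monotone, with Lipschitz constants $1/\eta$ and $1/\mu$. Moreover, $C=\operatorname{zer}B$ and $\operatorname{zer}\Phi\ne\varnothing$. ◇

This is the assumption on the data in [1], with solvability made explicit. For a solution $z$ of (P), a *multiplier* is a vector $\xi\in N_C(z)$ with $-\xi\in(A+D)(z)$. Every solution has one, by the definition of $\Phi$.

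Passing to the limit in $\langle Bu-By_n,u-y_n\rangle\ge0$ and using Facts 1 and 2, we get

$$y_n\rightharpoonup y,\quad By_n\to0\quad\Longrightarrow\quad y\in C.\tag{3}$$

For $\varepsilon,\beta>0$, the operator $\Phi_{\varepsilon,\beta}:=A+D+\varepsilon\,\mathrm{Id}+\beta B$ has the unique zero $\bar x=\bar x(\varepsilon,\beta):=J_{(A+D+\beta B)/\varepsilon}(0)$. Since $A+D+\beta B$ is monotone, every $w\in\Phi_{\varepsilon,\beta}(u)$ satisfies

$$\varepsilon\|u-\bar x\|^2\le\langle w,u-\bar x\rangle,\qquad\text{and hence}\qquad\varepsilon\|u-\bar x\|\le\|w\|.\tag{4}$$

The next assumption serves only to identify the limit of $\bar x$. It is not listed in [1, Theorem 10], but Steps (ii) and (iii) of the proof of [1, Proposition 4] use both of its parts, and both are in force in [7].

**Assumption 2.** $\Phi$ is maximally monotone, and $B$ is cocoercive: there is $\gamma>0$ with $\langle By-Bu,y-u\rangle\ge\gamma\|By-Bu\|^2$ for all $y,u$. ◇

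Under Assumption 2, let $z$ be the least norm element of $\operatorname{zer}\Phi$. Fix a multiplier $\xi$ for it and put

$$\omega(\varepsilon,\beta):=\sup_{y\in\mathcal H}\Big\{\langle\xi-\beta By,\,y-z\rangle-\frac\varepsilon2\|y-z\|^2\Big\}.$$

Since $\langle By,y-z\rangle\ge0$, the function $\omega$ is nonincreasing in each variable, and $0\le\omega\le\|\xi\|^2/(2\varepsilon)$.

The following two propositions are proved in the Appendix.

**Proposition 3.** *Let Assumptions 1 and 2 hold.*

*(i) For all $\varepsilon,\beta>0$, we have $\|\bar x(\varepsilon,\beta)\|^2\le\|z\|^2+2\omega(\varepsilon,\beta)/\varepsilon$.*

*(ii) If $\varepsilon_n\to0$, $\beta_n\to\infty$ and $\limsup_n\|\bar x(\varepsilon_n,\beta_n)\|\le\|z\|$, then $\bar x(\varepsilon_n,\beta_n)\to z$.*

**Proposition 4.** *Let Assumption 1 hold and let $\varepsilon_0>0$. There is a constant $K$ such that, for all $\varepsilon,\varepsilon'\in(0,\varepsilon_0]$ and $\beta,\beta'>0$,*

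$$\|\bar x(\varepsilon',\beta')-\bar x(\varepsilon,\beta)\|\le K\,\frac{|\varepsilon'-\varepsilon|+|\beta'-\beta|}{\varepsilon\varepsilon'}.$$

## III. THE PENALTY REGULATED FLOW

### A. Existence of solutions

We keep the standing conditions of [1] on the parameters.

**Assumption 3.** The functions $\lambda,\varepsilon,\beta$ are positive on $[0,\infty)$, with $\lambda$ continuous and $\varepsilon,\beta$ of class $C^1$. As $t\to\infty$, we have $\varepsilon(t)\downarrow0$, $\beta(t)\uparrow\infty$ and $\limsup\lambda(t)\beta(t)<\mu$. ◇

The map $V_t$ has Lipschitz constant $L(t):=1/\eta+\varepsilon(t)+\beta(t)/\mu$. By Fact 1, the vector field in (1) is continuous, and Lipschitz in $x$ with the locally bounded constant $(1+\lambda L)(2+\lambda L)$. The Cauchy–Lipschitz theorem gives a unique global solution, of class $C^1$, from each initial point.

### B. Convergence of trajectories

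Write $\Phi_t=\Phi_{\varepsilon(t),\beta(t)}$ and $\bar x(t)=\bar x(\varepsilon(t),\beta(t))$. We usually omit the argument $t$. Assumption 3 gives $\lambda\to0$ and $\limsup\lambda L<1$, so

$$\lambda\varepsilon\le1-\lambda L\qquad\text{for all large }t.\tag{5}$$

The remaining hypotheses of [1, Theorem 10] involve

$$a:=2+\frac1{\lambda\varepsilon}+\frac1{\eta\varepsilon}+\frac\beta{\mu\varepsilon},\qquad\delta:=\frac{1-\lambda L}{a^2}.$$

They are:

- **(a)** $\delta\to0$ and $\int_0^\infty\delta=\infty$;
- **(b)** $\dot\varepsilon/(\varepsilon\delta)\to0$ and $\dot\beta/(\varepsilon\delta)=O(1)$.

We do not use (a). Since $0<\delta\le\lambda^2\varepsilon^2$ for large $t$, condition (b) implies

$$|\dot\varepsilon|+\dot\beta=O(\lambda^2\varepsilon^3).\tag{6}$$

**Lemma 5.** *Under Assumptions 1 and 3, every solution of (1) satisfies, for all large $t$,*

$$\langle\dot x,x-\bar x\rangle\le-\tfrac12\lambda\varepsilon\|x-\bar x\|^2.$$

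*Proof.* The first line of (1) says that $(x-p)/\lambda-V_t(x)\in A(p)$. Adding $V_t(p)$ gives $-\dot x/\lambda\in\Phi_t(p)$, so by (4),

$$\langle\dot x,p-\bar x\rangle\le-\lambda\varepsilon\|p-\bar x\|^2.$$

The second line of (1) and (5) give

$$\langle\dot x,x-p\rangle\le-(1-\lambda L)\|x-p\|^2\le-\lambda\varepsilon\|x-p\|^2.$$

Add the two inequalities and use $\|x-p\|^2+\|p-\bar x\|^2\ge\frac12\|x-\bar x\|^2$. ∎

**Theorem 6.** *Let Assumptions 1 and 3 hold, together with (b) or merely (6). Let $x$ be any solution of (1). Then:*

*(i) $\|x(t)-\bar x(t)\|=O(1/\beta(t))$ as $t\to\infty$.*

*If Assumption 2 also holds, and $z$ is the least norm solution of (P), then:*

*(ii) $x(t)\to z$ strongly if and only if $\limsup_{t\to\infty}\|\bar x(t)\|\le\|z\|$.*

*(iii) In particular, $x(t)\to z$ strongly whenever*

$$\omega(\varepsilon(t),\beta(t))=o(\varepsilon(t)).\tag{c}$$

*Proof.* (i) By Proposition 4, $\bar x$ is a locally Lipschitz curve in a Hilbert space. It is therefore differentiable almost everywhere, and $\|\dot{\bar x}\|\le K(|\dot\varepsilon|+\dot\beta)/\varepsilon^2$. Since $\lambda\beta$ is bounded, (6) yields

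$$\beta\|\dot{\bar x}\|=O(\beta\lambda^2\varepsilon)=O(\lambda\varepsilon),\qquad\dot\beta/\beta=o(\lambda\varepsilon).$$

Put $e:=\beta(x-\bar x)$. By these bounds and Lemma 5, there are $R$ and $t_0$ such that, for almost every $t\ge t_0$,

$$\frac12\frac{d}{dt}\|e\|^2\le\Big(\frac{\dot\beta}\beta-\frac{\lambda\varepsilon}2\Big)\|e\|^2+\beta\|\dot{\bar x}\|\,\|e\|\le\frac{\lambda\varepsilon}4\,\|e\|\,\big(R-\|e\|\big).$$

The locally Lipschitz function $\|e\|^2$ is thus nonincreasing on every subinterval of $[t_0,\infty)$ on which $\|e\|>R$. Hence $\|e(t)\|\le\max\{R,\|e(t_0)\|\}$ for all $t\ge t_0$.

(ii) By (i), $x(t)\to z$ if and only if $\bar x(t)\to z$. The latter implies the norm bound, and follows from it by Proposition 3(ii).

(iii) By Proposition 3(i), condition (c) implies the norm bound. ∎

The remarks below discuss the hypotheses and are not needed for the proof.

**Remark 1 (Checking (c)).** If $0\in(A+D)(z)$, we may take $\xi=0$. Then $\omega=0$, and (c) holds for all parameters.

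For general $\xi$, suppose that $\langle By,y-z\rangle\ge\kappa\operatorname{dist}(y,C)^2$ for some $\kappa>0$ and all $y$. This covers $By=T^*(Ty-b)$ for a bounded linear $T$ with closed range. Since $\langle\xi,y-z\rangle\le\|\xi\|\operatorname{dist}(y,C)$, we get $\omega\le\|\xi\|^2/(4\kappa\beta)$. So (c) holds if $\varepsilon\beta\to\infty$.

Finally, deleting the term $-\frac\varepsilon2\|y-z\|^2$ from the definition of $\omega$ turns (c) into the gap condition of [7, Proposition 4]. That condition therefore implies (c). ◇

**Remark 2 (Power laws).** Take

$$\varepsilon=(1+t)^{-r},\qquad\beta=(1+t)^q,\qquad\lambda=\frac1{2L},\qquad q,r>0,\quad q+r\le\tfrac13.\tag{7}$$

Then $\lambda\beta\le\mu/2$ and $a=1+3L/\varepsilon$. As $t\to\infty$,

$$\delta\asymp t^{-2(q+r)},\qquad\frac{|\dot\varepsilon|}{\varepsilon\delta}\asymp t^{2(q+r)-1},\qquad\frac{\dot\beta}{\varepsilon\delta}\asymp t^{3(q+r)-1}.$$

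Thus Assumption 3, (a) and (b) hold. Under the growth condition of Remark 1, (c) holds when $r<q$. ◇

**Remark 3 (Suitable parameters always exist).** Let Assumptions 1 and 2 hold. For fixed $\varepsilon$, we have $\omega(\varepsilon,\beta)\to0$ as $\beta\to\infty$. Otherwise there would be $c>0$ and points $y_n$ with

$$\langle\xi,y_n-z\rangle\ge c+n\gamma\|By_n\|^2+\tfrac\varepsilon2\|y_n-z\|^2.$$

Then $(y_n)$ is bounded and $By_n\to0$. By (3), a weak cluster point $y$ lies in $C$. It satisfies $\langle\xi,y-z\rangle\ge c$, contradicting $\xi\in N_C(z)$.

By the monotonicity of $\omega$, we can therefore choose a positive, increasing, unbounded $C^1$ function $g$ with $\omega(1/s,g(s))\le s^{-2}$ for $s\ge1$. Set $\varepsilon=1/s$, $\beta=g(s)$ and $\lambda=1/(2L)$, where

$$s(0)=1,\qquad\dot s=\min\Big\{1,\frac{\lambda^2\varepsilon^3}{1+g'(s)}\Big\}.$$

The right side is a positive, bounded, continuous function of $s$, so $s(t)$ exists for all $t\geq 0$ and tends to infinity. These parameters, which depend on the data, satisfy Assumption 3, (6) and (c). ◇

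## IV. EXAMPLES

In each example, Theorem 6(i) lets us read off the behavior of all trajectories from the central path.

**Example 1, continued (The printed statement fails).** Assumptions 1 and 2 hold with $\eta=\mu=\gamma=1$. Choose (7) with $q=1/10$ and $r=1/5$. Every hypothesis of [1, Theorem 10] is then satisfied. But $\varepsilon\beta\to0$, so by (2) every trajectory converges to $(1,0)$, whereas $z=0$.

More generally, for parameters as in Theorem 6, formula (2) shows that $x(t)\to z$ if and only if $\varepsilon\beta\to\infty$. Here $\xi=(0,-1)$ and $\omega=1/(4\beta+2\varepsilon)$, so (c) is both necessary and sufficient for this problem. ◇

**Example 2 (No condition on the parameters alone can replace (c)).** Fix any parameters satisfying Assumption 3, with $\mu=1$, and (6). Choose $t_n\uparrow\infty$ so that $\varepsilon_n:=\varepsilon(t_n)$ decreases strictly and $\beta_n:=\beta(t_n)\ge1$. Let $h$ be the odd continuous function with slope $1/\beta_n$ on $(\varepsilon_{n+1},\varepsilon_n)$ and slope $1$ on $(\varepsilon_1,\infty)$. It is strictly increasing and $1$-Lipschitz, and $\beta_nh(\varepsilon_n)\le\varepsilon_n$.

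In Example 1, replace $B$ by $B(u,v)=(0,h(v))$. Assumptions 1 and 2 still hold, and $z=0$. Now $\bar x=(u,-\varepsilon u)$, where

$$(1+\varepsilon^2)u+\beta h(\varepsilon u)=1.$$

Hence $0<u<1$, and at time $t_n$ the second term is at most $\varepsilon_n$. It follows that $x(t_n)\to(1,0)\ne z$. ◇

**Example 3 (Both parts of Assumption 2 are needed).** Each of the following two problems has a unique solution, with multiplier $\xi=0$. So (c) holds in both.

First take $\mathcal H=\mathbb R^2$, $A=N_{\mathbb R\times\{0\}}$, $D=0$ and $B(u,v)=(v,1-u)$, which is not cocoercive. Then $C=\{(1,0)\}$, and $\Phi=N_C$ is maximally monotone. Since $-\beta B(0)\in A(0)$, we have $\bar x\equiv0$. Thus $x(t)\to0\notin C$.

Next take $\mathcal H=\mathbb R^3$ and

$$A=N_{\{(u,v,w):\,v^2\le w\}},\qquad D(u,v,w)=(v,1-u,0),\qquad B(u,v,w)=(0,0,w).$$

Now $B$ is cocoercive. The domain of $\Phi$ is the $u$-axis, where $\Phi(u,0,0)=\{0\}\times\{1-u\}\times\mathbb R$. So $\Phi$ is not maximal, and its only zero is $(1,0,0)$. Substitution shows that $\bar x=(u,-\varepsilon u,\varepsilon^2u^2)$, where

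$$(1+\varepsilon^2)u+2(\varepsilon+\beta)\varepsilon^3u^3=1.$$

For (7) with $q=1/4$ and $r=1/20$, we have $\beta\varepsilon^3\to\infty$. Thus $x(t)\to0\notin\operatorname{zer}\Phi$. ◇

## APPENDIX

*Proof of Proposition 3.* Let $y=\bar x(\varepsilon,\beta)$, so that $-\varepsilon y-\beta By\in(A+D)(y)$. Given $(u,w)\in\operatorname{gr}\Phi$, take $\nu\in N_C(u)$ with $w-\nu\in(A+D)(u)$. Monotonicity of $A+D$ gives

$$\varepsilon\langle y,y-u\rangle+\beta\langle By,y-u\rangle\le\langle\nu-w,y-u\rangle.\tag{8}$$

(i) Take $(u,w,\nu)=(z,0,\xi)$ and substitute $2\langle y,y-z\rangle=\|y\|^2-\|z\|^2+\|y-z\|^2$. This gives $\frac\varepsilon2(\|y\|^2-\|z\|^2)\le\omega(\varepsilon,\beta)$.

(ii) The points $y_n=\bar x(\varepsilon_n,\beta_n)$ are bounded, so the same choice in (8) gives

$$\gamma\|By_n\|^2\le\langle By_n,y_n-z\rangle=O(1/\beta_n).$$

By (3), any weak cluster point $\hat y$ of $(y_n)$ lies in $C$. For general $(u,w)\in\operatorname{gr}\Phi$, the second term of (8) is nonnegative because $Bu=0$. Drop it and pass to the limit along a subsequence converging weakly to $\hat y$:

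$$0\le\langle\nu-w,\hat y-u\rangle\le\langle w,u-\hat y\rangle.$$

Fact 1 gives $\hat y\in\operatorname{zer}\Phi$. Since $\|\hat y\|\le\limsup\|y_n\|\le\|z\|$, we have $\hat y=z$. Therefore $y_n\rightharpoonup z$, and

$$\limsup\|y_n-z\|^2=\limsup\|y_n\|^2-\|z\|^2\le0.\qquad∎$$

*Proof of Proposition 4.* Let $y=\bar x(\varepsilon,\beta)$, and fix any solution $z_0$ of (P) with a multiplier $\xi_0$. Since $Bz_0=0$, we have $\varepsilon z_0-\xi_0\in\Phi_{\varepsilon,\beta}(z_0)$. By (4),

$$\varepsilon\|y-z_0\|\le\varepsilon_0\|z_0\|+\|\xi_0\|.$$

As $\|By\|\le\|y-z_0\|/\mu$, both $\varepsilon\|y\|$ and $\varepsilon\|By\|$ are bounded by a constant $K$ independent of $\varepsilon\le\varepsilon_0$ and $\beta$. Finally,

$$(\varepsilon'-\varepsilon)y+(\beta'-\beta)By\in\Phi_{\varepsilon',\beta'}(y),$$

so (4) gives $\varepsilon'\|y-\bar x(\varepsilon',\beta')\|\le K(|\varepsilon'-\varepsilon|+|\beta'-\beta|)/\varepsilon$. ∎

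## REFERENCES

[1] M. Staudigl and S. Qu, "Tikhonov regularized exterior penalty dynamics for constrained variational inequalities," arXiv:2403.13460, March 2024. All references to its statements concern this version.

[2] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, pp. 431–446, 2000.

[3] S. Banert and R. I. Boţ, "A forward-backward-forward differential equation and its asymptotic properties," arXiv:1503.07728, 2015.

[4] R. I. Boţ, S.-M. Grad, D. Meier and M. Staudigl, "Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure," arXiv:1911.04758, 2019.

[5] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *J. Differential Equations*, vol. 128, pp. 519–540, 1996.

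[6] R. Airapetyan, A. G. Ramm and A. Smirnova, "Continuous regularization of nonlinear ill-posed problems," arXiv:math-ph/9911041, 1999.

[7] J. Peypouquet, S. Qu and M. Staudigl, "Asymptotic behavior of penalty dynamics for constrained variational inequalities," arXiv:2503.03902.

[8] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[9] R. I. Boţ and E. R. Csetnek, "Approaching the solving of constrained variational inequalities via penalty term-based dynamical systems," arXiv:1503.01871, 2015.

[10] S. Qu, M. Staudigl and J. Peypouquet, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
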